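# ACCELERATING THE PROJECTION METHOD FOR AFFINE VARIATIONAL INEQUALITIES BY ROTATING THE METRIC

Claude

*Autonomous unpublished manuscript*

We study Dafermos' projection method for the variational inequality $h\in\mathcal K$, $\langle Jh+b,f-h\rangle\ge0$, $\forall f\in\mathcal K$, where $J$ is nonsymmetric and positive definite. The metric may change from step to step according to a schedule that depends only on $J$. Let $\pm i\sigma_1,\pm i\sigma_2,\dots$ be the eigenvalues of the skew-symmetric part of $J$ relative to its symmetric part, in order of decreasing modulus, and let $\kappa_j=(1+\sigma_j^2)^{1/2}$, with $\kappa_1\ge2$. With any fixed metric the method needs, in the worst case, at least a constant times $\kappa_1^2$ steps per correct digit, and the parameters of L. Zanni (1994) attain this order. We prove that a metric which rotates uniformly in one plane reduces the asymptotic number to $O(\kappa_1\kappa_2)$, for every closed convex set $\mathcal K$ and every $b$. The step is unchanged, and each metric used would give a convergent method by itself. Among schedules with this last property, the order $\kappa_1\kappa_2$ is optimal up to a factor $2+\log(\kappa_2/\kappa_3)$. In particular, when the skew-symmetric part has rank two, the optimal order is $\kappa_1$. The constants are absolute but large.

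## 1. Introduction.

Let $\mathcal K$ be a nonempty closed convex subset of $\mathbb R^n$ and let $C(f)=Jf+b$, where $J$ is a nonsymmetric positive definite matrix. The variational inequality

$$h\in\mathcal K,\qquad \langle C(h),f-h\rangle\ge0,\qquad\forall f\in\mathcal K,\tag{1.1}$$

has exactly one solution. Given $f^0\in\mathcal K$ and symmetric positive definite matrices $G_1,G_2,\dots$, the projection method defines $f^k$ by

$$f^k\in\mathcal K,\qquad\langle C(f^{k-1})+G_k(f^k-f^{k-1}),f-f^k\rangle\ge0,\qquad\forall f\in\mathcal K.\tag{1.2}$$

A step consists of one evaluation of $C$ and one convex quadratic program, and only the current point is stored. In the original method of Dafermos [6], $G_k=G/\rho$ for a fixed matrix $G$ and a fixed $\rho>0$. We call $G_k$ the *metric* of step $k$.

The choice of $G$ and $\rho$ has been studied in [3], [7], [11], [13], [18], [19], and $\rho$ is updated at each step in [8]. Our starting point is the choice of Zanni [19]. Write $J=J_s+J_a$, with $J_s=LL^t$ symmetric and $J_a$ skew-symmetric, and put

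$$B=L^{-1}JL^{-t}=I+S,\qquad S=L^{-1}J_aL^{-t}.$$

Denote the nonzero eigenvalues of $S$ by $\pm i\sigma_1,\pm i\sigma_2,\dots$, with $\sigma_1\ge\sigma_2\ge\dots$, and continue the list by zeros. Let $\kappa_j=(1+\sigma_j^2)^{1/2}$, so that $\kappa_1=\|B\|$. For $G=J_s$ and $\rho=\kappa_1^{-2}$, each step multiplies the error, measured in the norm $\|f\|_{J_s}=\langle f,J_sf\rangle^{1/2}$, by at most

$$\tilde\lambda=(1-\kappa_1^{-2})^{1/2}=\sigma_1/\kappa_1.\tag{1.3}$$

This is fast for nearly symmetric problems, but for strongly asymmetric ones it gives order $\kappa_1^2$ steps per digit. We ask whether a better choice of the metrics can lower this order.

A *schedule* is a sequence $\mathcal G=\{G_k\}$ of metrics that may depend on $J$, but not on $\mathcal K$, $b$ or $f^0$. Its worst-case convergence factor and its *time constant* are

$$\lambda(\mathcal G)=\sup_{\mathcal K,b,f^0}\ \limsup_{k\to\infty}\|f^k-h\|^{1/k},\qquad T(\mathcal G)=\frac1{\log(1/\lambda(\mathcal G))},$$

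with $T=\infty$ if $\lambda\ge1$. A metric is *admissible* if the method that uses it at every step converges to $h$ for all $\mathcal K$, $b$, $f^0$. A schedule is admissible if each of its metrics is.

Suppose that $\kappa_1\ge2$. The choice of [19] has $T\le2\kappa_1^2$, and we shall see that every constant schedule has $T\ge\kappa_1^2/4$. Our main result is that

$$\frac{\kappa_1\kappa_2}{72\,(2+\log(\kappa_2/\kappa_3))}\ \le\ \inf_{\mathcal G\ \rm admissible}T(\mathcal G)\ \le\ 40000\,\kappa_1\kappa_2.\tag{1.4}$$

Thus one of the two factors $\kappa_1$ can be replaced by $\kappa_2$. An admissible schedule can do no more, apart from the logarithm, which is bounded when $J_a$ has rank two and whenever $\kappa_2$ and $\kappa_3$ are comparable.

We know of no earlier worst-case bound of smaller order than $\kappa_1^2$ for the iteration (1.2). Three lines of work are related.

(i) Variable metrics are allowed in [3] and [4]. The analysis there treats their variation as a perturbation of a fixed metric. Here the variation is the source of the gain.

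(ii) Methods that use additional evaluations or stored vectors reach the order $\kappa_1$ [10], [12]. We do not improve on those methods. Our question concerns (1.2) itself, which by (1.4) matches their order when $\kappa_2$ is bounded.

(iii) Acceleration by a prescribed schedule alone goes back to Young [17]. It has been obtained for convex minimization by means of very long steps [1], [2], and for unconstrained min-max problems by means of negative steps [15], [16]. Such steps would be unstable if they were repeated. Our schedule contains no such step, and it applies to asymmetric problems on arbitrary convex sets.

In Section 2 we construct the rotating metric and prove the upper bound in (1.4). In Section 3 we prove the lower bounds. We also show there that if $\sigma_1=\sigma_2$, then no matrix $G$ and no rule for varying $\rho$ improve on (1.3). Section 4 contains examples.

## 2. On the convergence of the method with a rotating metric.

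Choose orthonormal vectors $u,v$ with $Su=\sigma_1v$ and $Sv=-\sigma_1u$. Fix an integer $N\ge13000\,\kappa_1\kappa_2$ and put

$$\omega=\pi/N,\qquad u_k=u\cos k\omega+v\sin k\omega,\qquad v_k=-u\sin k\omega+v\cos k\omega,$$

$$G_k=L\Big[(1+2\kappa_2^2)I+8\kappa_1^2u_ku_k^t-\sigma_1(u_kv_k^t+v_ku_k^t)\Big]L^t.\tag{2.1}$$

The schedule has period $N$. Each $G_k$ is a modification of rank at most two of a multiple of $J_s$. It is positive definite because $\sigma_1^2<8\kappa_1^2(1+2\kappa_2^2)$.

As in [19], we make the substitution $f\mapsto L^tf$. It replaces $J$ by $B$, $G_k$ by $L^{-1}G_kL^{-t}$, and $\|\cdot\|_{J_s}$ by the Euclidean norm. *In all the proofs we therefore assume that $L=I$ and $J=I+S$.*

The reason for the rotation can be seen when $\mathcal K$ is a line spanned by a unit vector $w$ in the plane of $u$ and $v$. A step then multiplies the error by $1-1/\lang w,G_kw\rangle$. The quantity $1/\langle w,G_kw\rangle$ is of order $\kappa_1^{-2}$ for most $k$, but its mean over a period is of order $(\kappa_1\kappa_2)^{-1}$. The use of rotation to distribute damping over all directions is familiar for linear differential equations [5]. The difficulty lies in treating a general set $\mathcal K$, on which a change of metric may increase the error.

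We use the abbreviations

$$\beta=8\kappa_1^2,\qquad\delta=\frac{\kappa_2}{2\kappa_1},\qquad\varepsilon=\beta\delta\omega.$$

Since $\beta\delta=4\kappa_1\kappa_2$ and $\beta\delta^2=2\kappa_2^2\ge2$, we have

$$\delta\le\tfrac12,\qquad\varepsilon\le10^{-3},\qquad\omega\le\tfrac12\varepsilon\delta,\qquad\beta\omega^2\le\tfrac12\varepsilon^2.\tag{2.2}$$

For every $k$ we can write $S=\sigma_1(v_ku_k^t-u_kv_k^t)+S'$. Here $S'$ is skew-symmetric, does not depend on $k$, annihilates $u$ and $v$, and has norm $\sigma_2$. Hence

$$G_k-J=Q_k-R_k,\qquad Q_k=\beta(u_ku_k^t+\delta^2I),\qquad R_k=2\sigma_1v_ku_k^t+S'.$$

The off-diagonal term in (2.1) serves to cancel one half of the skew-symmetric coupling, a device known from primal-dual methods [9]. Since $v_k$ is orthogonal to the range of $S'$,

$$\|R_kx\|^2=4\sigma_1^2\langle u_k,x\rangle^2+\|S'x\|^2\le\tfrac12\|x\|_{Q_k}^2,\qquad\forall x\in\mathbb R^n.\tag{2.3}$$

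Put $x_k=f^k-h$ and, for $k\ge1$,

$$\Delta_k=x_k-x_{k-1},\qquad\nu_k=-G_k\Delta_k-Jx_{k-1},\qquad p_k=\langle\nu_k,x_k\rangle.$$

Then (1.2) reads $\langle\nu_k,f-f^k\rangle\le\langle C(h),f-f^k\rangle$ for all $f\in\mathcal K$. Taking first $f=h$ and then $f=f^j$, we obtain

$$p_k\ge\langle C(h),x_k\rangle\ge0,\qquad\langle\nu_k,x_j\rangle\le p_k+p_j,\qquad\forall j,k\ge1.\tag{2.4}$$

The second inequality is an instance of the cyclic monotonicity of the normal cone [14]. Finally, we define

$$F_k=Jx_k+\nu_k=(R_k-Q_k)\Delta_k,\qquad m_k^2=\tfrac12\|\Delta_k\|^2_{Q_k},\qquad d_k=\|x_k\|^2+2p_k+m_k^2,$$

with $m_k\ge0$, and we note that $\langle F_k,x_k\rangle=\|x_k\|^2+p_k$.

**Lemma 2.1.** *For every $k\ge1$,*

$$\|x_k\|_{Q_k}^2+d_k\le\|x_{k-1}\|_{Q_k}^2.\tag{2.5}$$

*Moreover, each matrix (2.1) is admissible.*

*Proof.* We have $2\|x_k\|^2+2p_k=2\langle R_k\Delta_k,x_k\rangle-2\langle Q_k\Delta_k,x_k\rangle$. By (2.3), $2\langle R_k\Delta_k,x_k\rangle\le m_k^2+\|x_k\|^2$. Also,

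$$2\langle Q_k\Delta_k,x_k\rangle=\|x_k\|^2_{Q_k}-\|x_{k-1}\|_{Q_k}^2+2m_k^2.$$

This gives (2.5). The argument involves only one step. If the same matrix is used at every step, summing (2.5) gives $\sum\|x_k\|^2<\infty$. □

Consider the area form

$$[x,y]=\langle u_k,x\rangle\langle v_k,y\rangle-\langle v_k,x\rangle\langle u_k,y\rangle,$$

which does not depend on $k$. The next lemma says that two iterates at which the decrease in (2.5) is small have nearly parallel projections on the plane of rotation.

**Lemma 2.2.** *Let $j,k\ge1$ and $\langle u_k,x_k\rangle\ne0$, and put $\tau=\langle u_k,x_j\rangle/\langle u_k,x_k\rangle$. Then*

$$[x_j,x_k]\le5\delta\,(d_j+d_k+|\tau|d_k).\tag{2.6}$$

*Proof.* We have $\langle Sx_j,x_k\rangle=\sigma_1[x_j,x_k]+\langle S'x_j,x_k\rangle$ and $Sx_k=F_k-x_k-\nu_k$. By skew-symmetry,

$$\sigma_1[x_j,x_k]=\langle(I-S')x_j,x_k\rangle+\langle\nu_k,x_j\rangle-\langle F_k,x_j\rangle.$$

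The first term is at most $\kappa_2\|x_j\|\|x_k\|$, and the second is at most $p_j+p_k$ by (2.4).

The vector $z=x_j-\tau x_k$ is orthogonal to $u_k$, so $\|z\|_{Q_k}=\sqrt2\,\kappa_2\|z\|$. Together with (2.3), this gives $|\langle F_k,z\rangle|\le(2\kappa_2+1)m_k\|z\|$. Therefore

$$|\langle F_k,x_j\rangle|\le3\kappa_2m_k(\|x_j\|+|\tau|\|x_k\|)+|\tau|(\|x_k\|^2+p_k).$$

We add the trivial inequality $[x_j,x_k]\le\|x_j\|\|x_k\|$ and bound each product of two norms by half the sum of their squares. The result is

$$(1+\sigma_1)[x_j,x_k]\le\tfrac52\kappa_2(d_j+d_k+|\tau|d_k).$$

Since $1+\sigma_1\ge\kappa_1$, (2.6) follows. □

We now take the rotation into account. Let

$$t_k=\langle u_k,x_k\rangle,\qquad s_k=\langle v_k,x_k\rangle,\qquad r_k=(t_k^2+s_k^2)^{1/2},\qquad E_k=\beta^{-1}\|x_k\|^2_{Q_{k+1}}.$$

The definition of $E_k$ and inequality (2.5) become

$$E_k=(t_k\cos\omega+s_k\sin\omega)^2+\delta^2\|x_k\|^2,\tag{2.7}$$

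$$t_k^2+\delta^2\|x_k\|^2+d_k/\beta\le E_{k-1}.\tag{2.8}$$

We call an index $k\ge1$ *slow* if

$$\delta d_k<4\varepsilon|t_k|r_k.\tag{2.9}$$

**Lemma 2.3.** *If $k$ is not slow, then $E_k\le(1-\omega)E_{k-1}$.*

*Proof.* By (2.7), (2.2) and the failure of (2.9),

$$\begin{aligned}E_k-(1-\omega)(t_k^2+\delta^2\|x_k\|^2)&\le3\omega|t_k|r_k+(\omega\delta^2+\omega^2)\|x_k\|^2\\&\le(\tfrac34+\varepsilon)\,d_k/\beta\le(1-\omega)\,d_k/\beta.\end{aligned}$$

The assertion follows from (2.8). □

After a slow index $j$, the quantity $E_k$ may grow. We show that it stays below $2\langle u_{k+1},x_j\rangle^2$ until the rotation has made this bound small.

**Lemma 2.4.** *If $j$ is slow, there is an index $l$, with $j\le l\le j+N-1$, such that*

$$E_l\le\tfrac12E_{j-1}\qquad\text{and}\qquad E_k\le32\,\varepsilon^2\delta^{-2}E_{j-1}\quad\text{for }j\le k\le l.$$

*Proof.* Write $t=t_j$ and $r=r_j$. By (2.9), $t\ne0$. Replacing $u,v$ by $-u,-v$ does not change the schedule, so we may assume that $t>0$. Since $r\|x_j\|\le d_j$, (2.9) gives

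$$\delta r\le\delta\|x_j\|\le4\varepsilon t.\tag{2.10}$$

Put $a_k=\langle u_k,x_j\rangle$ and $c_k=\langle v_k,x_j\rangle$. Then

$$a_j=t,\qquad a_{j+N}=-t,\qquad|a_{k+1}-a_k|\le\omega r\le2\varepsilon^2t.$$

Let $l$ be the first index $\ge j$ with $a_{l+1}\le t/2$, so that $l\le j+N-1$. For $j\le k\le l$ we have $a_k>t/2$ and $a_{k+1}\ge(\frac12-2\varepsilon^2)t$. For these $k$, the ratio $\theta_k=a_{k+1}/a_k$ satisfies

$$|\theta_k-1|\le2\omega r/t\le8\varepsilon\omega/\delta\le4\varepsilon^2.\tag{2.11}$$

We shall prove that

$$E_k\le2a_{k+1}^2,\qquad j\le k\le l.\tag{2.12}$$

This suffices. Indeed, $t^2\le E_{j-1}$ by (2.8), while $2a_{l+1}^2\le t^2/2$ and $2a_{k+1}^2\le2r^2\le32\varepsilon^2\delta^{-2}t^2$.

We argue by induction. For $k=j$, (2.10) gives

$$E_j=a_{j+1}^2+\delta^2\|x_j\|^2\le(1+64\varepsilon^2)a_{j+1}^2.\tag{2.13}$$

Let $j<k\le l$, and assume (2.12) for the preceding indices. Put

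$$\eta=t_k/a_k,\qquad w=[x_j,x_k]=a_ks_k-c_kt_k.$$

By (2.8) and the induction hypothesis, $|\eta|\le\sqrt2$.

*i) Estimate of the area.* We claim that

$$\eta w\le35\delta(d_j+d_k).\tag{2.14}$$

Only the case $\eta w>0$ needs proof. If $\eta>0$ and $w>0$, then (2.14) follows from Lemma 2.2 with $\tau=1/\eta$.

If $\eta<0$ and $w<0$, we apply Lemma 2.2 with the two indices exchanged:

$$|w|\le5\delta(d_k+d_j+|\tau|d_j),\qquad\tau=\langle u_j,x_k\rangle/t.$$

The vector $x_k-\eta x_j$ has component $0$ along $u_k$ and component $w/a_k$ along $v_k$. Hence

$$\tau=\eta+\frac{\langle u_j,v_k\rangle\,w}{a_kt}.$$

In the orthonormal basis $u_j,v_j$, the vector $a_ku_j-tu_k$ has coordinates $(s_j,-t)\sin(k-j)\omega$. Consequently

$$r\,|\langle u_j,v_k\rangle|=\|a_ku_j-tu_k\|\le a_k+t\le3a_k,$$

and so $|\tau|\le\sqrt2+3|w|/(rt)$. By (2.9), $15\delta d_j/(rt)\le60\varepsilon\le\frac12$. It follows that $|w|\le10(1+\sqrt2)\delta(d_j+d_k)$, which implies (2.14).

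*ii) One step.* We have $t_ks_k=\eta^2a_kc_k+\eta w$ and $a_{k+1}=a_k\cos\omega+c_k\sin\omega$. Thus

$$(t_k\cos\omega+s_k\sin\omega)^2\le\theta_k^2t_k^2+\eta w\sin2\omega+\omega^2\|x_k\|^2.$$

We insert this in (2.7), and use (2.8), (2.14), (2.2) and $\omega\delta=\varepsilon/\beta$:

$$E_k\le\theta_k^2E_{k-1}+(1-\theta_k^2)\delta^2\|x_k\|^2+\big(70\varepsilon+\tfrac12\varepsilon^2-\theta_k^2\big)\frac{d_k}\beta+70\,\omega\delta d_j.$$

By (2.11), $(1-\theta_k^2)\delta^2\le16\varepsilon^2/\beta$ and $\theta_k^2\ge1-8\varepsilon^2$. Since $\|x_k\|^2\le d_k$, the sum of the two middle terms is nonpositive. With (2.9) we obtain

$$\frac{E_k}{a_{k+1}^2}\le\frac{E_{k-1}}{a_k^2}+280\,\varepsilon\,tr\,\frac{\omega}{a_{k+1}^2}.\tag{2.15}$$

*iii) Summation.* Inequality (2.15) holds for all the indices $j+1,\dots,k$. We have

$$\frac{c_i}{a_i}-\frac{c_{i+1}}{a_{i+1}}=\frac{r^2\sin\omega}{a_ia_{i+1}},\qquad\frac{\omega}{\theta_i\sin\omega}\le1.01,\qquad|c_i|\le r.$$

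Therefore

$$\sum_{i=j+1}^k\frac\omega{a_{i+1}^2}\le\frac{1.01}{r}\Big(\frac1{a_{j+1}}+\frac1{a_{k+1}}\Big)\le\frac{3.1}{rt}.$$

Together with (2.13), this gives $E_k/a_{k+1}^2\le1+64\varepsilon^2+868\varepsilon<2$, and the induction is complete. □

**Theorem 2.1.** *Let $J$ be a nonsymmetric positive definite matrix and let $N\ge13000\,\kappa_1\kappa_2$ be an integer. The schedule (2.1) is admissible. For every nonempty closed convex set $\mathcal K$, every $b$ and every $f^0\in\mathcal K$, the iterates (1.2) satisfy*

$$\|f^k-h\|_{J_s}\le3\Big(\frac{\kappa_1}{\kappa_2}\Big)^2\,2^{-k/(2N)}\,\|f^0-h\|_{J_s},\qquad k\ge0.\tag{2.16}$$

*For the smallest such $N$, the time constant is at most $40000\,\kappa_1\kappa_2$.*

*Proof.* Admissibility is part of Lemma 2.1. Define $0=k_0<k_1<\dots$ as follows. If $k_i+1$ is not slow, let $k_{i+1}=k_i+1$. Otherwise let $k_{i+1}$ be the index $l$ given by Lemma 2.4 for $j=k_i+1$.

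In both cases $k_{i+1}-k_i\le N$. Since $1-\omega\le2^{-1/N}$, Lemmas 2.3 and 2.4 give $E_{k_i}\le2^{-k_i/N}E_0$. For $k_i<k<k_{i+1}$, Lemma 2.4 gives $E_k\le64\varepsilon^2\delta^{-2}2^{-k/N}E_0$. Hence, for all $k$,

$$\delta^2\|x_k\|^2\le E_k\le\tfrac14\delta^{-2}2^{-k/N}E_0,\qquad E_0\le\tfrac54\|x_0\|^2.$$

Thus $\|x_k\|^2\le5(\kappa_1/\kappa_2)^42^{-k/N}\|x_0\|^2$, which implies (2.16). Finally, $T\le2N/\log2$, and the smallest $N$ is at most $13001\,\kappa_1\kappa_2$. □

**Remark 2.1.** We have not optimized the constants. The bound (2.16) improves on (1.3) only when $\kappa_1/\kappa_2$ exceeds a large absolute constant, so Theorem 2.1 is a statement about the order of growth. Its constants do not depend on $n$, on the geometry of $\mathcal K$, or on any nondegeneracy of the solution.

## 3. On the best possible choice of the metrics.

For the lower bounds it is enough to take $b=0$ and to let $\mathcal K$ be a linear subspace $V$ of dimension one or two. We keep the normalization $L=I$ in the proofs. Then $h=0$, and a step with metric $G$ is

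$$f\mapsto(I-G_V^{-1}J_V)f,\tag{3.1}$$

where the subscript denotes compression to $V$. If $V$ is spanned by a unit vector $w$, then (3.1) is multiplication by $1-1/\langle w,Gw\rangle$.

Choose mutually orthogonal invariant planes of $S$ belonging to $\sigma_1,\sigma_2,\dots$. If $\sigma_m>0$, let $U_m$ be the sum of the first $m$ planes. Let $\Omega$ be the operator that equals $S/\sigma_j$ on the $j$-th plane. It is orthogonal on $U_m$, and $\Omega^2=-I$ there. For a unit vector $w\in U_m$, the vectors $w$ and $\Omega w$ are an orthonormal basis of a plane $V(w)$, and

$$J_{V(w)}=\begin{bmatrix}1&-\sigma\\ \sigma&1\end{bmatrix},\qquad\sigma=\langle Sw,\Omega w\rangle\ge\sigma_m.\tag{3.2}$$

**Lemma 3.1.** *Let $L=I$, let $\sigma_m>0$, and let $G$ be admissible. Then the eigenvalues $g_1\ge\dots\ge g_{2m}$ of the compression of $G$ to $U_m$ are greater than $\frac12$, and*

$$g_j>\tfrac12\kappa_j^2,\qquad j=1,\dots,m.$$

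*Proof.* Admissibility requires the spectral radius of (3.1) to be less than one. On lines this gives $\langle w,Gw\rangle>\frac12$ for all unit vectors $w$. On a plane $V$ it gives

$$1>\det(I-G_V^{-1}J_V)=1-\frac{\operatorname{tr}G_V-\det J_V}{\det G_V},$$

that is, $\det J_V<\operatorname{tr}G_V$.

Choose a unit vector $w\in U_j$ such that $w$ and $\Omega w$ are orthogonal to the first $j-1$ eigenvectors of the compression. This is possible because it imposes $2j-2$ linear conditions in dimension $2j$. For $V=V(w)$ we have $\operatorname{tr}G_V\le2g_j$, and $\det J_V\ge\kappa_j^2$ by (3.2). □

We first show that a bounded number of admissible metrics cannot change the order $\kappa_1^2$.

**Theorem 3.1.** *Suppose that an admissible schedule takes at most $q$ distinct values, where $2q^2<\kappa_1^2$. Then*

$$\lambda(\mathcal G)\ge1-2q^2/\kappa_1^2.$$

*If $\kappa_1\ge2$, every constant schedule, admissible or not, has $T\ge\kappa_1^2/4$.*

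*Proof.* Compress each of the metrics to the plane $U_1$ and take a unit eigenvector for the larger eigenvalue. Some unit vector $w\in U_1$ makes an angle of at least $\pi/(2q)$ with each of the lines orthogonal to these eigenvectors. Since $\sin(\pi/2q)\ge1/q$, Lemma 3.1 gives $\langle w,G_kw\rangle\ge\kappa_1^2/(2q^2)$ for all $k$. The line spanned by $w$ proves the first assertion.

For $q=1$ it follows that $T\ge\kappa_1^2/2-1\ge\kappa_1^2/4$. A constant schedule that is not admissible has $T=\infty$. □

The next theorem gives the lower bound in (1.4).

**Theorem 3.2.** *Let $\kappa_1\ge2$ and put*

$$\Gamma=\frac{72\,(2+\log(\kappa_2/\kappa_3))}{\kappa_1\kappa_2}.$$

*For every admissible schedule and every $k$ there is a line $\mathcal K$ through the origin such that, for $b=0$,*

$$\|f^k-h\|_{J_s}\ge e^{-k\Gamma}\|f^0-h\|_{J_s}.$$

*Moreover, $\lambda(\mathcal G)\ge e^{-\Gamma}$.*

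*Proof.* Let $m=\min\{3,\frac12\operatorname{rank}S\}$, and let $w$ be uniformly distributed on the unit sphere of $U_m$. For an admissible $G$ put

$$\phi_G(w)=-\log\big|1-1/\langle w,Gw\rangle\big|.$$

By Lemma 3.1, $\phi_G\ge0$. It is enough to prove that

$$\mathbb E\,\phi_G(w)\le\Gamma.\tag{3.3}$$

Indeed, on the line spanned by $w$, the first $k$ steps multiply the error by $\exp(-\sum_{i\le k}\phi_{G_i}(w))$. The first assertion follows by averaging. By Fatou's lemma, some $w$ satisfies $\liminf k^{-1}\sum_{i\le k}\phi_{G_i}(w)\le\Gamma$, which gives the second.

Let $e_1,\dots,e_{2m}$ be orthonormal eigenvectors for the eigenvalues $g_j$ of Lemma 3.1. Write

$$w=\frac{Xe_1+y}{\sqrt{1+X^2}},$$

where $y$ is uniform on the unit sphere of $U_m\cap e_1^\perp$ and $X$ is independent of $y$. The density of $X$ is $\gamma_m(1+X^2)^{-m}$, with $\gamma_1=1/\pi$, $\gamma_2=2/\pi$ and $\gamma_3=8/(3\pi)$. It is therefore at most three times the Cauchy density. With $A=\langle y,Gy\rangle\in(\frac12,g_1]$ we have

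$$\phi_G(w)=\log(g_1X^2+A)-\log\big|(g_1-1)X^2+A-1\big|.$$

For $\alpha>0$, the Poisson formula for the half-plane gives

$$\frac1\pi\int_{-\infty}^{\infty}\frac{\log|\alpha X^2+\gamma|}{1+X^2}\,dX=\begin{cases}2\log(\sqrt\alpha+\sqrt\gamma),&\gamma\ge0,\\ \log(\alpha-\gamma)\ge\log\alpha,&\gamma<0.\end{cases}$$

Since $\phi_G\ge0$, it follows that

$$\mathbb E\,[\phi_G(w)\mid y]\le6\log\frac{\sqrt{g_1}+\sqrt A}{\sqrt{g_1-1}+\sqrt{(A-1)_+}}.$$

For $x>0$ we have $\sqrt x-\sqrt{(x-1)_+}\le1/\sqrt x$. Hence the numerator exceeds the denominator by at most $2/\sqrt A$. By Lemma 3.1, the denominator is at least $(\kappa_1^2/2-1)^{1/2}\ge\kappa_1/2$. Therefore

$$\mathbb E\,\phi_G(w)\le\frac{24}{\kappa_1}\,\mathbb E\,A^{-1/2}.\tag{3.4}$$

To estimate the last mean, put $y_j=\langle y,e_j\rangle$. We use Lemma 3.1 and the identity

$$\int_0^1\frac{dx}{\max(\kappa_2x,c)}=\frac{1+\log(\kappa_2/c)}{\kappa_2},\qquad0<c\le\kappa_2.$$

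If $m=1$, then $\kappa_2=\kappa_3=1$ and $A^{-1/2}\le\sqrt2$.

If $m=2$, then $\kappa_3=1$, the coordinate $y_2$ is uniform on $[-1,1]$, and $A^{-1/2}\le\sqrt2/\max(\kappa_2|y_2|,1)$. Thus $\mathbb EA^{-1/2}\le\sqrt2\,(1+\log\kappa_2)/\kappa_2$.

If $m=3$, the pair $(y_2,y_3)$ has density $\frac3{2\pi}(1-y_2^2-y_3^2)_+^{1/2}<\frac12$, and $A^{-1/2}\le\sqrt2/\max(\kappa_2|y_2|,\kappa_3|y_3|)$. Integration over $[-1,1]^2$ gives $\mathbb EA^{-1/2}\le2\sqrt2\,(2+\log(\kappa_2/\kappa_3))/\kappa_2$.

In all three cases $\mathbb EA^{-1/2}\le3(2+\log(\kappa_2/\kappa_3))/\kappa_2$. Together with (3.4), this proves (3.3). □

Our last bound does not assume admissibility, and it allows the coefficients of the metric to be chosen adaptively.

**Theorem 3.3.** *Let $M_1,\dots,M_q$ be symmetric matrices and suppose that $\sigma_{q+1}>0$. There is a two-dimensional subspace $\mathcal K$ with the following property. For $b=0$, every step (1.2) whose metric is a linear combination of $J_s,M_1,\dots,M_q$ satisfies*

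$$\|f^k-h\|_{J_s}\ge\frac{\sigma_{q+1}}{\kappa_{q+1}}\,\|f^{k-1}-h\|_{J_s}.$$

*Proof.* The vectors $z=w-i\Omega w$, with $w\in U_{q+1}$, form a complex vector space of dimension $q+1$, namely the eigenspace of $\Omega$ for the eigenvalue $i$. The $q$ homogeneous equations $z^tM_jz=0$ therefore have a common nonzero solution in this space, and we normalize it so that $\|w\|=1$. Their real and imaginary parts read

$$\langle w,M_jw\rangle=\langle\Omega w,M_j\Omega w\rangle,\qquad\langle w,M_j\Omega w\rangle=0.$$

Hence the compression to $V=V(w)$ of every metric under consideration is $\rho^{-1}I$ for some $\rho>0$. By (3.1) and (3.2), the step multiplies the norm of the error by

$$|1-\rho(1+i\sigma)|\ge\frac{\sigma}{\sqrt{1+\sigma^2}}\ge\frac{\sigma_{q+1}}{\kappa_{q+1}}.\qquad\square$$

**Remark 3.1.** Take $q=1$. If $\sigma_1=\sigma_2$, the factor (1.3) of [19] is the best possible over all matrices $G$ and all rules for updating $\rho$. Take instead $M_j=G_j$. If $\sigma_1=\sigma_{q+1}$, no schedule whatever has a better worst-case bound for its first $q$ steps than $\tilde\lambda^q$.

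**Remark 3.2.** Two questions remain open. We do not know whether the logarithm in (1.4) is necessary when $\kappa_3$ is much smaller than $\kappa_2$. We also do not know whether a schedule containing inadmissible metrics can have a time constant of smaller order than the lower bound in (1.4). Lines alone cannot exclude this, because the metric $J_s$ solves every problem on a line in one step.

## 4. Examples.

The following values are obtained from the theorems and not from numerical experiments.

### 4.1. *Dafermos' example*

For the $5\times5$ matrix considered in [6] and [19], the asymmetry is confined to the principal submatrices

$$\begin{bmatrix}10&5\\2&20\end{bmatrix},\qquad\begin{bmatrix}15&5\\1&25\end{bmatrix},$$

which give $\sigma_1^2=9/751$ and $\sigma_2^2=2/183$. The factor (1.3) is $\sqrt{9/760}\approx0.1088$. By Theorem 3.3, no fixed $G$ and no rule for $\rho$ can guarantee, for all feasible sets, a factor below $\sqrt{2/185}\approx0.1040$. For this matrix the choice made in [19] is thus within five per cent of the best one of its kind.

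### 4.2. *Problems with a dominant asymmetry*

Suppose that $J$ is symmetric except for one row and the corresponding column. Then $J_a$ has rank two and $\kappa_2=\kappa_3=1$. For $\kappa_1\ge2$, in any dimension, the best time constant is of order $\kappa_1^2$ for a fixed metric and of order $\kappa_1$ for an admissible schedule.

A gain is also possible when $J_a$ has high rank. Let $H$ be a Hadamard matrix of order $m\ge8$, let $e=(1,\dots,1)^t$, and put

$$A=\tfrac12(ee^t+H),\qquad J=\begin{bmatrix}I&A^t\\-A&I\end{bmatrix}.$$

The entries of $A$ are $0$ or $1$, and the numbers $\sigma_j$ are its singular values. All the singular values of $H$ equal $\sqrt m$, and $ee^t$ has rank one and norm $m$. By Weyl's inequalities,

$$|\sigma_1-m/2|\le\sqrt m/2,\qquad\sigma_2=\sigma_3=\sqrt m/2.$$

The best time constant is therefore of order $m^2$ for a fixed metric and of order $m^{3/2}$ for an admissible schedule. The latter order is attained by (2.1).

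## REFERENCES

[1] J.M. Altschuler - P.A. Parrilo, *Acceleration by Stepsize Hedging: Multi-Step Descent and the Silver Stepsize Schedule,* J. ACM, 72 (2025).

[2] J. Bok - J.M. Altschuler, *Accelerating Proximal Gradient Descent via Silver Stepsizes,* Proceedings of the Conference on Learning Theory, 2025.

[3] G.H.-G. Chen - R.T. Rockafellar, *Convergence Rates in Forward-Backward Splitting,* SIAM J. Optim., 7 (1997), pp. 421-444.

[4] P.L. Combettes - B.C. Vũ, *Variable Metric Forward-Backward Splitting with Applications to Monotone Inclusions in Duality,* Optimization, 63 (2014), pp. 1289-1318.

[5] H. Crauel - T. Damm - A. Ilchmann, *Stabilization of Linear Systems by Rotation,* J. Differential Equations, 234 (2007), pp. 412-438.

[6] S. Dafermos, *Traffic Equilibrium and Variational Inequalities,* Transportation Sci., 14 (1980), pp. 42-54.

[7] C. Dupuis - J.M. Darveau, *The Convergence Conditions of Diagonalization and Projection Methods for Fixed Demand Asymmetric Network Equilibrium Problems,* Operations Research Letters, 5 (1986), pp. 149-155.

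[8] C. Fisk - S. Nguyen, *Solution Algorithms for Network Equilibrium Models with Asymmetric User Costs,* Transportation Sci., 16 (1982), pp. 361-381.

[9] B. He - X. Yuan, *Convergence Analysis of Primal-Dual Algorithms for a Saddle-Point Problem: From Contraction Perspective,* SIAM J. Imaging Sci., 5 (2012), pp. 119-149.

[10] G. Kotsalis - G. Lan - T. Li, *Simple and Optimal Methods for Stochastic Variational Inequalities, I: Operator Extrapolation,* SIAM J. Optim., 32 (2022), pp. 2041-2073.

[11] P. Marcotte - J.H. Wu, *On the Convergence of Projection Methods: Application to the Decomposition of Affine Variational Inequalities,* J. Optim. Theory Appl., 85 (1995), pp. 347-362.

[12] Yu. Nesterov - L. Scrimali, *Solving Strongly Monotone Variational and Quasi-Variational Inequalities,* Discrete Contin. Dyn. Syst., 31 (2011), pp. 1383-1396.

[13] J.S. Pang - D. Chan, *Iterative Methods for Variational and Complementarity Problems,* Math. Programming, 24 (1982), pp. 284-313.

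[14] R.T. Rockafellar, *Characterization of the Subdifferentials of Convex Functions,* Pacific J. Math., 17 (1966), pp. 497-510.

[15] H. Shugart - J.M. Altschuler, *Negative Stepsizes Make Gradient-Descent-Ascent Converge,* preprint, 2025.

[16] H. Shugart - J.M. Altschuler, *Min-Max Optimization Is Strictly Easier Than Variational Inequalities,* arXiv:2511.03052, 2025.

[17] D. Young, *On Richardson's Method for Solving Linear Systems with Positive Definite Matrices,* J. Math. and Phys., 32 (1953), pp. 243-255.

[18] L. Zanni, *On the Convergence Rate of two Projection Methods for Variational Inequalities in* $\mathbb R^n$, Calcolo, 29 (1992), pp. 193-212.

[19] L. Zanni, *Convergence Properties of a Projection Method for Affine Variational Inequality Problems,* Le Matematiche, 49 (1994), pp. 359-377.
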